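# Memory Lower Bound and Sublinear-hardware Algorithms for Lattice Diffusion-limited Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the memory needed to sample diffusion-limited aggregation (DLA) on the square lattice with the bond sticking rule. A sampler must write the position and parent of each of $M$ particles into write-once registers indexed by arrival order. It may fill the registers in any order, but must store any random bit that it reuses. Up to polylogarithmic factors, the least memory of such a sampler equals the *interface mass* $N$, the largest number of later particles that attach directly to the cluster present at some moment. The lower bound is unconditional, allows any running time, and tolerates constant error. The matching algorithm takes exponential time. With high probability $L^{1-o(1)}\le N\le M^{1-c}$, where $L$ is the cluster radius and $c>0$ is a small constant. A second, parallel algorithm has expected time $M^{3/4}\log^{O(1)}M$, total hardware $M^{1-c}$, and total variation error $O(1/M)$. Under the scaling assumption of Moriarty, Machta, and Greenlaw it attains their dynamic exponent $z=D-D_2/2$, for which their off-lattice algorithm uses more than $M^3$ processors.

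## I. Introduction

How small can a computer be and still generate a diffusion-limited aggregate of $M$ particles? This paper makes the question precise and shows that the answer is a geometric property of the aggregate.

DLA [1] starts from a seed. Random walkers arrive one at a time from far away, and each sticks where it first meets the cluster. The particle it sticks to is its *parent*. Every growth probability depends on the whole exposed boundary, so simulations normally keep the whole cluster in memory.

Moriarty, Machta, and Greenlaw [2] studied DLA on the parallel random-access machine (PRAM), whose two resources are time and hardware. Their algorithm attaches walkers in groups, ending each group at the first *interference*, where one member sticks to another. They argued that the time scales as $L^z$ with $z=D-D_2/2$, where $D$ is the fractal dimension and $D_2$ the second generalized dimension. The algorithm uses about $M^{2+2/D}\approx M^{3.17}$ processors.

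They proposed the least possible time as a measure of the intrinsic history dependence of DLA. They also identified the difficulty with this measure: hardness results for the known growth rule do not exclude a completely different sampling method.

We show that for hardware this difficulty can be overcome. Stop the growth at some moment, and count the later walkers whose parents are already present. In the language of Ref. [2], these are the walkers that suffer no interference when all remaining walkers form one group. The maximum of this count is the interface mass $N$. For square-lattice DLA and the samplers defined in Sec. II, we prove that about $N$ bits are necessary for every method, and that about $N$ bits suffice.

We also give a parallel algorithm that keeps the running time found in Ref. [2] while using less hardware than is needed to store the cluster. The logarithmic factors are large, and neither algorithm is intended for practical simulation.

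Section II defines the model and states the results, and Sec. III reviews earlier work. Section IV proves the lower bound. Section V constructs a compressed description of a cluster, which Sec. VI uses to match that bound. The parallel algorithm is presented in Sec. VII and analyzed in Sec. VIII. Section IX estimates the size of the interface, and Sec. X concludes.

## II. Sampling with Limited Hardware

### A. The model

For finite $A\subset\mathbb Z^2$, a *boundary bond* is a pair $e=(y,x)$ of neighbors with $y\in A$ and $x\notin A$. Let $p_A(e)$ be the probability that a simple random walk from infinity first enters $A$ by stepping from $x$ to $y$. Put $p_A(e)=0$ for other bonds.

Start with $X_0=0$ and $A_0=\{0\}$. At step $j$, draw $(Y_j,X_j)$ from $p_{A_{j-1}}$ and set $A_j=A_{j-1}\cup\{X_j\}$. The *history* is $(Y_j,X_j)_{1\le j\le M}$, and $P$ is its law. We record the parent $Y_j$ because lattice positions, unlike off-lattice positions, do not determine it.

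Let $L=\max_j|X_j|$, and define

$$
N(m)=\#\{j: m<j\le M,\ Y_j\in A_m\},\qquad N=\max_m N(m),
$$

$$
K(A)=\sum_e\min\{1,Mp_A(e)\},\qquad K=\max_{m\le M}K(A_m),\qquad Z_q(A)=\sum_e p_A(e)^q .
$$

A *sampler* is a sequential or parallel machine with a source of fresh random bits and $M$ output registers. It cannot read these registers, and it writes each exactly once, in any order it chooses. Its *error* is the total variation distance between the law of the output and $P$.

The sampler has *memory* $S$ if its configuration takes at most $2^S$ values. The configuration includes the global memory, the registers of all processors, and any retained random bits. Thus $S$ also bounds the number of processors.

Throughout, $M$ exceeds an absolute constant, and $c,C$ are positive absolute constants that may change between occurrences. We write $\log$ for $\log_2$, and $\tilde O$ hides powers of $\log M$.

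### B. Results

**Theorem 1.** Every sampler with memory $S\ge\log M$ has error at least
$$P(N\ge CS\log M)-C/M.$$

This holds even if the machine has arbitrary transition probabilities, chosen separately for each $M$.

**Theorem 2.** There is a sequential program that, given $M$ and $S\ge\log^CM$, uses memory $S$ and has error at most
$$P(N>S/\log^CM)+C/M.$$
Its running time may be exponential in $S$.

**Theorem 3.** For every $\epsilon>0$, $P(N\ge L^{1-\epsilon})\to1$ as $M\to\infty$. With probability at least $1-C/M$, we have $N\le C(K+\log M)$ and $K\le M^{1-c}$.

Since $L\ge\sqrt M/2$, samplers with any fixed error below one need $M^{1/2-o(1)}$ bits. If $N=M^{\iota+o(1)}$ in probability, the least memory at any fixed error in $(0,1)$ is $M^{\iota+o(1)}$.

**Theorem 4.** There is a PRAM program that, given $M$, a group size $1\le n\le M$, and $S\ge n\log^CM$, uses memory $S$ and has error at most $P(K>S/\log^CM)+C/M$. Its expected time is

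$$
\tilde O\Big(\frac Mn+n\sum_{m<M}\mathbb E\,Z_2(A_m)\Big). \tag{2.1}
$$

With $n=\lceil M^{1/4}\rceil$ and $S=M^{1-c}$ for a sufficiently small $c$, the error is $O(1/M)$ and the expected time is $\tilde O(M^{3/4})$.

### C. Standard estimates

Let $B(a,r)$ be the set of sites at Euclidean distance less than $r$ from $a$. We use the following facts. For (F1)–(F3) see Ref. [7], Chap. 6, and Ref. [8].

**(F1)** We have $p_A(y,x)=g_A(x)/4$, where $g_A(x)$ is the expected number of visits to $x$ before absorption. The function $g_A$ vanishes on $A$, is harmonic off $A$, and decreases as $A$ grows. In particular, the probability of an existing boundary bond never increases.

**(F2)** Let $r\ge1$. If $A$ is connected, $a\in A$, and $A\not\subset B(a,2r)$, a walk from any site of $B(a,r)$ hits $A$ before leaving $B(a,2r)$ with probability at least $c$. If $2r\le\rho\le4r$, a walk from any site of $B(a,\rho)$ reaches $B(a,r)$ before leaving $B(a,\rho)$ with probability at least $c/r$.

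**(F3)** (Beurling estimate.) Start a walk or Brownian motion within distance $\Delta\ge1$ of a connected set of diameter at least $\ell$. It moves a distance $\ell$ before hitting the set with probability at most $C(\Delta/\ell)^{1/2}$.

**(F4)** Let $\xi_j\in[0,1]$ be adapted, with conditional means $\mu_j$. Each of the events
$$\textstyle\sum\xi_j\ge2\sum\mu_j+t,\qquad \sum\mu_j\ge2\sum\xi_j+2t$$
has probability at most $e^{-t}$. Indeed, $\exp\sum(\xi_j-2\mu_j)$ and $\exp\sum(\mu_j/2-\xi_j)$ are supermartingales.

## III. Previous Methods and Bounds

Tillberg and Machta [3] improved the running time of Ref. [2] with a relaxation algorithm, for which simulations indicate $z=1$. It stores the trajectories of all the walkers. Ordinary sequential programs store the cluster, and iterated conformal maps [9] store one map per particle. We know of no earlier sampler with provably sublinear memory and small total variation error.

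Computing the cluster from prescribed trajectories is **P**-complete [4]. This is a worst-case statement about one growth rule, and Machta [5] notes the lack of tools for rigorous lower bounds on sampling depth. Theorem 1 bounds a different resource, but it applies to the distribution itself.

The interface between old and new particles was studied numerically by Meakin and Witten [6]. Memory as a measure of dependence goes back to Wyner and to Crutchfield and Young [10]. Writing the output of a small machine as a mixture of few product measures is a standard method for sampling lower bounds [11]. Lemma 1 is an elementary bond-rule counterpart of results on permanent holes by Eberz-Wagner [12] and by Dembo and Junge [13].

Lemma 3 adapts an argument of Bebendorf and Hackbusch [14]. Its recursive use follows ideas from multipole methods and optimal local bases [15]. Section VI uses Savitch's recursion [16], and the main loop of Sec. VII follows the grouping idea of Ref. [2]. The capacity and radius estimates are due to Halsey [17], Kesten [8], and Losev and Smirnov [18]. We repeat their short proofs for the bond rule.

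## IV. Lower Bound on Memory

A machine that has forgotten part of its output must guess where the parents of the remaining particles lie. We first show that such guesses rarely succeed.

**Lemma 1.** For every fixed finite set $U$ of sites, $P(U\subset A_M)\le2e^{-c|U|}$.

*Proof.* Keep the largest residue class of $U$ modulo $3\mathbb Z^2$. The $3\times3$ blocks centered at its sites are disjoint. Discard the block containing the origin, if there is one. At least $|U|/9-1$ blocks remain.

Each block consists of a center and a ring of eight sites. The first particle to land in a block lands on the ring. Call the block *intact* as long as each further particle landing in it takes the next ring site clockwise, and *spoiled* otherwise. A full ring blocks all access to the center, so a block with an occupied center is spoiled.

Suppose an intact block has $k$ occupied sites, with $1\le k\le7$. A walker that sticks in the block must visit a vacant ring site. From there it can follow the vacant arc to the next clockwise site and stick, in at most seven steps. Given the past and given that the next particle lands in this block, the block therefore stays intact with probability at least $\theta=4^{-7}$.

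Assign the value $1$ to a spoiled block, and $1-\theta^{8-\max(k,1)}$ to an intact block with $k$ occupied sites. Each particle affects at most one block, so the product of the values is a supermartingale. It starts at no more than $(1-\theta^7)^{|U|/9-1}$ and ends at $1$ if $U\subset A_M$. ∎

*Proof of Theorem 1.* By adding a counter, we may assume that the machine writes one register at a time and has at most $2^{3S}$ configurations. Let $\tilde P$ be its output law. Put $b=C_1S$, with $C_1$ a large constant.

*Heavy windows.* For $i<j$, let $w_{ij}$ be the conditional probability that $Y_j=X_i$, given the first $j-1$ steps. By (F1), it is nonincreasing in $j$. Put $u_{m,j}=\sum_{i\le m}w_{ij}$.

Call the window $\{m+1,\dots,m+n\}\subset\{1,\dots,M\}$ *heavy* if $n\,u_{m,m+n}\ge b$. Let $H$ be the event that some window is heavy. Off $H$, we have $\sum_{j>m}u_{m,j}\le b(1+\ln M)$ for every $m$. This is the sum of the conditional means of the indicators counted by $N(m)$. Hence (F4) and a union bound give

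$$
P(N\ge CS\log M)\le P(H)+1/M. \tag{4.1}
$$

*Cutting the computation.* Fix a window. Since $u_{m,j}\le1$, only $n\ge b$ matters. Stop the machine when it has written exactly $\lfloor n/2\rfloor$ registers of the window, and let $\sigma$ be its configuration.

Given $\sigma$, the earlier and later writes are independent. The two sets of registers written are also complementary, so both are determined by $\sigma$. Call them $J$ and $J^c$. Thus

$$
\tilde P\le\sum_\sigma\alpha_\sigma\times\beta_\sigma, \tag{4.2}
$$

where $\alpha_\sigma$ is a probability law for the contents $\pi$ of $J$, and $\beta_\sigma$ is one for the contents $\phi$ of $J^c$.

*Many bonds cross the cut.* Fix $\sigma$. Color the particles according to membership in $J$, giving the seed either color. Call a particle a *crossing* if its parent has the other color.

For each $i\le m$, the window contains at least $n/3$ indices $j$ of the color opposite to $i$. Each has $w_{ij}\ge w_{i,m+n}$. If the window is heavy, the conditional probabilities of crossings therefore sum to at least $b/3$. By (F4), the $P$-probability that the window is heavy and there are at most $b/12$ crossings is at most $e^{-b/12}$.

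Let $U(\phi)$ be the set of nonzero sites that $\phi$ names as parents but not as positions, and define $U(\pi)$ likewise. The parent of a crossing lies in $U(\pi)\cup U(\phi)\cup\{0\}$, and a site has at most four children. More than $b/12$ crossings thus force $|U(\phi)|\ge b/100$ or $|U(\pi)|\ge b/100$.

*A product law misses these histories.* Let $G$ be the set of possible histories with $|U(\phi)|\ge b/100$. If $(\pi,\phi)\in G$, every site of $U(\phi)$ is a position in $\pi$. For fixed $\phi$, Lemma 1 gives
$$\sum_{\pi:(\pi,\phi)\in G}P(\pi)\le2e^{-cb},$$
where $P(\pi)$ is the marginal law. Using $\min(x,y)\le\sqrt{xy}$ and the Cauchy–Schwarz inequality,

$$
\sum_G\min(P,\alpha_\sigma\times\beta_\sigma)
\le\Big(\sum_G\alpha_\sigma(\pi)P(\phi\mid\pi)\Big)^{1/2}
\Big(\sum_G P(\pi)\beta_\sigma(\phi)\Big)^{1/2}
\le(2e^{-cb})^{1/2}.
$$

The same bound holds with $\pi$ and $\phi$ exchanged. Summing over configurations with (4.2), and then over windows, gives
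$$\sum_H\min(P,\tilde P)\le CM^2\,2^{3S}e^{-cb}\le1/M$$
when $C_1$ is large. The error is therefore at least $P(H)-1/M$, and (4.1) completes the proof. ∎

## V. Compressed Description of a Cluster

Both algorithms replace parts of the cluster by short records of their effect on the walkers. In this section a *cluster* is a connected set of at most $2M+1$ sites containing the origin.

Place the cluster on a torus $\mathbb T$ of side $\Lambda=2^\nu$, the least power of two that is at least $M^{20}$. We use dyadic squares of side $2^i$ at levels $0\le i\le\nu-2$. The sixteen largest are the *top* squares. Write $kQ$ for the square concentric with $Q$ and $k$ times as wide, and put $Q^+=21Q$.

**Lemma 2.** Each cluster $A$ and dyadic square $Q$ can be assigned a *record* of $\tilde O(1)$ bits with these properties.

1. The record depends only on $Q$ and $A\cap7Q$. For a unit square it includes the occupation of the site.
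2. If $A\cap7Q$ is empty, the record, called *blank*, can be computed in time $\tilde O(1)$.
3. Let $(y,x)$ be a boundary bond. From the records of the $O(\log M)$ squares with $x\in Q^+$, one can compute $p_A(y,x)$ to within $M^{-15}$, and all records that change when $x$ is added. This takes time $\tilde O(1)$.

The proof occupies the rest of this section.

### A. Reduction to a linear problem

Let $s=(\Lambda/2,\Lambda/2)$. Let $G(x)$ be the expected number of visits to $x$ by a torus walk from $s$ before it hits $A$.

We use the following estimate (Ref. [7], Sec. 6.4). Suppose $A\subset B(0,r)$ and $r'\ge4r$. A walk from $B(0,2r)$, conditioned to leave $B(0,r')$ before hitting $A$, has the exit distribution of a free walk from $0$, up to a factor $1+O((r/r')\log r')$.

Take $r=2M+1$ and $r'=\Lambda/4$. Both $G$ and $g_A$ are nonnegative, vanish on $A$, and are harmonic in $B(0,r')\setminus A$. They are therefore proportional near $A$, up to that factor. Both have total absorption probability one, so $G(x)/4$ is within $M^{-16}$ of $p_A(y,x)$.

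Define an operator $\mathcal L$ by setting $\mathcal Lv=v$ on $A$, $\mathcal Lv(s)=0$, and
$$\mathcal Lv(x)=v(x)-\tfrac14\sum_{y\sim x}v(y)$$
elsewhere. Its norm is at most $2$, and its kernel is spanned by $G$. Write $\|\cdot\|_V$ for the $\ell^2$ norm on $V$.

For any $V\subset\mathbb T$ and any $v$, there is a function $w$ supported in $V$ with

$$
\mathcal Lw=\mathcal Lv\ \text{ on }V,\qquad \|w\|\le\Lambda^4\|\mathcal Lv\|_V. \tag{5.1}
$$

To construct $w(x)$, sum $1_V\mathcal Lv$ along a walk from $x$, up to and including its first visit to $A\cup\{s\}\cup V^c$, and take the expectation. The bound holds because mean hitting times on $\mathbb T$ are $O(\Lambda^2\log\Lambda)$.

### B. Local solutions have few degrees of freedom

**Lemma 3.** Let $Q$ be a dyadic square of side $\ell\ge2$, and let $k\ge1$. There is a subspace of $\mathbb R^Q$ of dimension at most $Ck^3$ such that, for every function $v$ on $3Q$, the distance from $v|_Q$ to the subspace is at most
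$$2^{-k}\|v\|_{3Q}+2\Lambda^4\|\mathcal Lv\|_{2Q}.$$

*Proof.* If $\ell\le Ck$, take all of $\mathbb R^Q$. Otherwise choose concentric squares $Q=Q_0\subset\dots\subset Q_k\subset2Q$ with gaps $\gamma=\lfloor\ell/2k\rfloor$. Partition each into $O(k^2)$ rectangles with sides at most $\epsilon_0\gamma$, where $\epsilon_0$ is a small constant.

Let $\mathcal H$ be the space of functions $u$ on $3Q$ with $\mathcal Lu=0$ on $2Q$. Let $\mathcal H_0$ consist of those that have mean zero on every rectangle and, if $s\in2Q$, vanish at $s$. Its codimension is $O(k^3)$.

At each site of $2Q$, a function $u\in\mathcal H_0$ is either zero or harmonic. Hence
$$\sum_{y\sim x}\big(u(y)-u(x)\big)^2=\sum_{y\sim x}\big(u(y)^2-u(x)^2\big).$$
Multiply by a nonnegative cutoff that equals $1$ on $Q_i$, is supported in the interior of $Q_{i+1}$, and has second differences $O(\gamma^{-2})$. Summation by parts gives $\|\nabla u\|_{Q_i}\le C\gamma^{-1}\|u\|_{Q_{i+1}}$. The Poincaré inequality on the rectangles then gives
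$$\|u\|_{Q_i}\le C\epsilon_0\gamma\|\nabla u\|_{Q_i}\le\tfrac12\|u\|_{Q_{i+1}}.$$
Therefore $\|u\|_Q\le2^{-k}\|u\|_{3Q}$ on $\mathcal H_0$.

Take the orthogonal complement of $\mathcal H_0$ in $\mathcal H$ and restrict it to $Q$. This subspace works for $v\in\mathcal H$. For general $v$, first subtract the function $w$ of (5.1) with $V=2Q$. ∎

### C. The records

Put $k=7\nu^2$, and let $d=Ck^3$ be the dimension bound in Lemma 3. Set $\delta_i=2^{-k}\Lambda^{6i}$, so that $\delta_i\le2^{-\nu^2}$ at every level.

We define for each square a space $V_Q\subset\mathbb R^Q$ of dimension $\min(d,|Q|)$, with an orthonormal basis. For unit squares, $V_Q=\mathbb R^Q$. The basis functions themselves are never stored. The record holds two matrices:

- $T_Q$ expresses the basis of $V_Q$ in the bases of the four children of $Q$. A unit square stores its occupation instead.
- $F_Q$ represents the quadratic form $\|\mathcal Lv\|_Q^2$ on the sum of the spaces of the nine squares that make up $3Q$.

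Let $Q$ have level $i+1$. In the sum of the spaces of the level-$i$ squares in $3Q$, consider the ellipsoid
$$\mathcal E=\{v:\|v\|_{3Q}^2+\delta_i^{-2}\|\mathcal Lv\|_{2Q}^2\le1\}.$$
The matrix $F$ of $\|\mathcal Lv\|^2_{2Q}$ is the sum of sixteen level-$i$ matrices. The restriction of $\mathcal E$ to $Q$ is an ellipsoid, whose axes are found by diagonalizing a principal submatrix of $(I+\delta_i^{-2}F)^{-1}$.

Let $V_Q$ be spanned by the $d$ longest axes, or by all of them if there are fewer. By Lemma 3, the remaining semiaxes have length at most $3\Lambda^4\delta_i$. Allowing some slack for rounding,

$$
\operatorname{dist}(v|_Q,V_Q)\le4\Lambda^4\delta_i\qquad(v\in\mathcal E). \tag{5.2}
$$

This defines $T_Q$. To obtain $F_Q$, add the forms of the four children and substitute the matrices $T$ of the nine squares in $3Q$.

The record of $Q$ is thus a function of the records of the half-size squares in $4Q$. By induction it depends only on $A\cap7Q$. If $x\in7Q$, each of those half-size squares $Q'$ has $x\in Q'^+$, which proves the assertion about updates. By translation invariance, the blank records of a level coincide, apart from the $O(1)$ squares with $s\in7Q$. They can therefore all be computed in time $\tilde O(1)$.

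We work with $\nu^3$ binary places and diagonalize by Jacobi rotations, of which $\tilde O(1)$ suffice. Each basis is defined to be the exactly orthonormal one given by the rotation angles chosen. The stored matrices approximate the exact ones, with errors that grow by a factor $d^{O(1)}$ per level. These errors stay below $2^{-\nu^3/2}\ll\delta_0^4$, so the slack in (5.2) covers them.

### D. Recovering the growth probabilities

We claim that $G/\|G\|$ is within $\delta_i$ of the sum of all level-$i$ spaces. This is trivial at level $0$. Given the claim at level $i$, let $v$ be the orthogonal projection onto that sum. Then $\|v\|\le1$ and $\|\mathcal Lv\|\le2\delta_i$, so the restriction of $v/3$ lies in every ellipsoid $\mathcal E$ of the next level. Summing the squares of (5.2) over at most $\Lambda^2$ squares bounds the next distance by $\delta_i+12\Lambda^5\delta_i\le\delta_{i+1}$.

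The top records give the matrix of $\|\mathcal Lv\|^2$ on the sum of the top spaces. By the claim, diagonalizing it yields a unit vector $v$ with $\|\mathcal Lv\|\le3\cdot2^{-\nu^2}$. By (5.1), $v=aG+w$ with $\|w\|\le3\Lambda^42^{-\nu^2}$. Since $\|G\|\le\Lambda^4$, we have $|a|\ge\Lambda^{-4}/2$. Also $G(s)-\frac14\sum_{y\sim s}G(y)=1$, so
$$\frac{v(x)}{v(s)-\frac14\sum_{y\sim s}v(y)}=G(x)+O(\Lambda^C2^{-\nu^2}).$$

The value of $v$ at a site is obtained by multiplying the matrices $T_Q$ of the squares containing that site. A square containing $s$ or one of its neighbors is either blank or so large that $Q^+=\mathbb T$. The top squares also have $Q^+=\mathbb T$. Thus only the records allowed in Lemma 2 are used, and that lemma is proved. ∎

## VI. Algorithm with Optimal Memory

Call a square $Q$ *open* at time $m$ if $Q^+$ meets both $A_m$ and $A_M\setminus A_m$. Call it *closed* if $Q^+$ meets only $A_m$. By Lemma 2, the records of open squares suffice for the rest of the growth. We first count these squares, and then deal with the fact that openness depends on the future.

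**Lemma 4.** With probability at least $1-C/M$, there are at most $C(N+\log M)\log^2M$ open squares at every time.

*Proof.* Fix $m$. For $j>m$, let $h_j(x)$ be the probability that a walk from $x$ first meets $A_{j-1}$ at a site of $A_m$. Put $h_j=h_j(X_j)$.

By (F1), the conditional mean of $h_j$ is at most $\sum_x g_{A_{j-1}}(x)h_j(x)$, summed over vacant neighbors of $A_{j-1}$. By the Markov property, this sum is the conditional mean of $n_j1\{Y_j\in A_m\}$, where $n_j$ counts the visits of walker $j$ to these neighbors.

Each such visit ends the walk with probability at least $1/4$, so $n_j$ has a geometric tail. The conditional mean of $h_j$ is thus at most $Cu_{m,j}\log M+1/M$, with $u_{m,j}$ as in Sec. IV. Two applications of (F4) give, with probability $1-O(M^{-2})$,

$$
\sum_{j>m}h_j\le C\big(N(m)+\log M\big)\log M. \tag{6.1}
$$

Now let $Q$ be open, with side $\ell\le M$. Choose $a\in A_m\cap Q^+$ and put $r=15\ell$, so that $Q^+\subset B(a,2r)$. Except for $O(1)$ squares per level near the origin, $A_m\not\subset B(a,2r)$. For the other squares we claim that

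$$
\sum_{j>m:\,X_j\in B(a,4r)}h_j\ge c. \tag{6.2}
$$

If a particle in this sum has its parent in $A_m$, then $h_j\ge1/4$. Suppose none does. For each integer $\rho\in[2r,4r]$, let $X_j$ be the first particle after time $m$ to land in $B(a,\rho)$. It exists because $Q$ is open. Its parent lies outside that disc, so $\rho-1\le|X_j-a|<\rho$. These particles are therefore distinct.

When $X_j$ arrives, every occupied site of $B(a,\rho)$ belongs to $A_m$. The two parts of (F2) give $h_j\ge c/r$, and summing over $\rho$ proves (6.2).

Each particle occurs in (6.2) for $O(1)$ squares per level. Levels with $\ell>M$ have $O(1)$ open squares each. There are $O(\log M)$ levels, so (6.1) and a union bound over $m$ finish the proof. ∎

*Proof of Theorem 2.* The algorithm guesses which squares are open. A *state* contains the time, the squares declared open, and their records. It also marks which top squares, and which children of open squares, have been declared closed. An initial move declares each square with $0\in Q^+$ open or closed. Each later move has three steps.

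1. Choose neighboring sites $y,x$. Require that no square with $x\in Q^+$ has been declared closed, that $y$ is occupied, and that $x$ is vacant.
2. Compute a nonnegative approximation to $p_A(y,x)$ by Lemma 2. This is the *weight* of the move. Update the records.
3. Declare each square with $x\in Q^+$ open or closed, and delete the records of the closed ones.

The tests in Step 1 need only the state. If some closed square has $x\in Q^+$, a largest such square is a top square or the child of an open one, so it is marked. If there is none, all the records required are stored or blank.

Call a path of moves *complete* if it adds $M$ particles and ends with no open square. A false declaration of "closed" forbids a later move. A false declaration of "open" survives to the end. Each sequence of $M$ attachments therefore corresponds to exactly one complete path. The products of the weights form a measure within $O(M^{-13})$ of $P$ in $\ell^1$, because each of the $M$ steps has $\ell^1$ error $O(M^{-14})$.

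Keep only paths whose states have at most $S'=cS/\log M$ bits. By Lemma 4, the excluded histories have probability
$$\varepsilon\le P(N>S/\log^CM)+C/M.$$
If $\varepsilon\le1-1/M$, the normalized remaining weight is within $\varepsilon+O(M^{-12})$ of $P$. Otherwise the asserted error bound is trivial. If no weight remains, the program writes dummy values.

It remains to sample a path in proportion to its weight. The total weight of paths between two states is a sum, over states at the middle time, of products of two such totals. Evaluate it recursively, as in Ref. [16]. The recursion has depth $O(\log M)$. All terms are nonnegative, so floating-point numbers of $O(S')$ bits give relative error $M^{-10}$. The memory used is $O(S'\log M)\le S$.

Choose each successive move with probability proportional to its weight times the total weight of its completions, and write its bond to the output. Rounding adds $O(1/M)$ to the error. ∎

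## VII. Parallel Algorithm with Sublinear Hardware

A fast algorithm cannot sum over futures. Instead, it gives each new bond enough random data to recognize when that bond can no longer be used.

Give each oriented bond an independent unit-intensity Poisson process of *marks* $(t,\eta)$, with time $t\ge0$ and height $\eta\in[0,1]$. A boundary bond $e$ is used at its first mark with $\eta\le p_A(e)$, where $A$ is the current cluster. The total rate is one, and the resulting history has law $P$. Except with probability $e^{-cM}$, all $M$ particles arrive before time $2M$.

Call a boundary bond *live* at time $t$ if it has a mark in $(t,4M]\times[0,p_A(e)]$. By (F1), a bond that is not live never becomes live again.

For the same reason, only marks lower than all earlier marks since the bond's creation can matter. With probability $1-O(M^{-10})$, a bond has $O(\log M)$ such running minima before time $4M$. They can be generated in succession: after height $\eta$, wait an exponential time of rate $\eta$ and choose the next height uniformly in $[0,\eta]$. We store this short list with the bond.

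Put $\lambda=\lceil\log^2M\rceil$. A live bond *protects* a square of side $\ell$ if its occupied end is within $200(\ell+\lambda)$ of the square's center. Blank records are not stored. Starting from the seed, the algorithm repeats the following round.

1. For the current cluster $A$, evaluate $p_A$ on all stored bonds. Delete the bonds that are not live and the records that are not protected.
2. For each live bond, find its first future mark with $\eta\le p_A(e)$. The earliest $n$ of these are the *proposals*. Let their times be $t_1<t_2<\cdots$ and their vacant ends be $x_1,x_2,\dots$.
3. Compute the changed records of all the clusters $A^{(i)}=A\cup\{x_1,\dots,x_i\}$. Draw mark lists, starting at $t_i$, for the bonds out of each $x_i$.
4. Find the earliest *exception*. This is either a proposal $i$ whose height exceeds the probability of its bond in $A^{(i-1)}$, or a mark in $(t_i,t_{i+1})$ on a new bond $e$ with $\eta\le p_{A^{(i)}}(e)$. The search ends at $t_n$, or at $4M$ if there are fewer than $n$ proposals.
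5. Accept the proposals before the exception, or all of them if there is none. Accept an exception of the second kind as well. Write the accepted bonds, stopping at $M$ particles. Update the records and mark lists, and advance the clock to the last event processed.

Until the first exception, the proposals are exactly the events of the Poisson construction. Step 5 also treats the exception itself correctly. Whether $x_i$ is accepted does not depend on the lists drawn for $x_i$ or for later proposals. Discarding the lists of unaccepted proposals therefore introduces no bias.

Step 3 proceeds level by level, for all $i$ at once. Each proposal changes at most 49 records per level. Each input record is the latest version with index at most $i$, and is found by sorting and binary search. Each live bond protects $\tilde O(1)$ squares, so the deletions in Step 1 also reduce to sorting. A round thus takes time $\tilde O(1)$ and hardware $\tilde O(n+W)$, where $W$ is the largest number of live bonds so far.

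The program aborts if it would exceed memory $S$, if its clock passes $2M$, or after $11M$ rounds. It then fills the unwritten registers with dummy values, $n$ at a time.

## VIII. Analysis of the Main Loop

We now prove Theorem 4, apart from the bound on $K$ supplied in Sec. IX.

### A. Memory and error

**Lemma 5.** With probability at least $1-C/M$, the following hold throughout the growth.

(a) There are at most $C(K+\log M)$ live bonds.

(b) Suppose $a$ is occupied, $r\ge\lambda$ is an integer, and no live bond has its occupied end in $B(a,4r)$. Then none of the remaining particles lands in $B(a,r)$.

*Proof.* Given the past at the arrival of particle $m$, the boundary bonds are live independently, with probabilities at most $\min\{1,4Mp_{A_m}(e)\}$. The number of live bonds does not increase between arrivals. Part (a) follows from (F4).

For (b), let $\omega$ be the total probability in $A_m$ of the bonds with occupied end in $B(a,4r)$. Marks in $(2M,4M]$ are independent of the growth up to time $2M$. If $\omega\ge10(\log M)/M$, these marks keep one of the bonds live while the cluster is $A_m$, except with probability $M^{-20}$. A union bound over the $O(M^4)$ relevant triples $(m,a,r)$ lets us assume $\omega<10(\log M)/M$.

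Then $A_m\not\subset B(a,4r)$. By (F2), a walker enters $B(a,2r)$ before absorption with probability at most $C\omega$. This probability only decreases as the cluster grows. By (F4) and another union bound, at most $C\log M$ later particles land in $B(a,2r)$.

None of these particles has its parent in $A_m$, since the required bond is not live. A later particle in $B(a,r)$ would therefore have at least $r$ ancestors in $B(a,2r)\setminus A_m$. This is impossible because $r\ge\lambda$. ∎

Suppose the record of a square $Q$ of side $\ell$ is deleted. Apply (b) with $a\in A\cap7Q$ and $r=30(\ell+\lambda)$. No live bond has its occupied end within distance two of $Q^+$, and no later particle lands there. Every site that the algorithm subsequently examines is within distance two of such an end or particle. By Lemma 2, the deleted record is never needed.

Finite precision changes a relevant decision only with small probability. Generate times and heights with $O(\log^2M)$ bits. The expected number of marks before time $4M$ that come after the arrival of some particle $m$, and have height within $2M^{-15}$ of $p_{A_m}(e)$, is $O(M^{-11})$. Similarly, the probability that two relevant times agree to within $M^{-15}$ is $O(M^{-10})$.

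By (a), memory $\tilde O(n+K)$ suffices outside an event of probability $C/M$. This gives the stated error, once we check that the limit on rounds is harmless.

### B. Running time

Every round but the last accepts $n$ particles or ends in an exception. Suppose a round began at $A_{m'}$ and the current cluster is $A_m$, so that $m-m'\le n$. An exception is a mark whose height lies between $p_{A_{m'}}(e)$ and $p_{A_m}(e)$. Its rate is at most $\|p_{A_m}-p_{A_{m'}}\|_1\le2$. In particular, $11M$ rounds are reached with exponentially small probability.

Old bonds only lose probability. This $\ell^1$ distance is therefore twice the total probability of the new bonds. Put $q_j=p_{A_{j-1}}(Y_j,X_j)$. By (F1), the bonds out of $X_j$ always have total probability at most
$$\tfrac14\sum_{x\sim X_j}g_{A_{j-1}}(x)=g_{A_{j-1}}(X_j)=4q_j.$$
The exception rate is thus at most $8\sum_{m-n<j\le m}q_j$. Each cluster lasts for a time of conditional mean one, and $\mathbb E\,q_j=\mathbb E\,Z_2(A_{j-1})$. The expected number of exceptions is at most $8n\sum_{m<M}\mathbb E\,Z_2(A_m)$. The failure events of probability $C/M$ add $O(1)$ expected rounds. This proves (2.1).

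To bound the sum, we use the lattice capacity (Ref. [7], Sec. 6.6). It is zero for a point and $O(\log M)$ for $A_M$. Adding a site $x$ to $A$ raises it by $g_A(x)$ times the probability that the walker visits $x$ before absorption. For a neighbor of $A$, that probability is at least $g_A(x)/4$. Hence every possible history satisfies

$$
\sum_{j\le M}q_j^2\le C\log M. \tag{8.1}
$$

It follows that $\sum_jq_j\le C\sqrt{M\log M}$. Taking $n=\lceil M^{1/4}\rceil$ gives time $\tilde O(M^{3/4})$. Together with Theorem 3, this proves Theorem 4. ∎

### C. Exponents under scaling assumptions

Assume, as in Ref. [2], that $M=L^{D+o(1)}$ and $\mathbb E\,Z_2(A_m)=m^{-D_2/D+o(1)}$. Choosing $n=\lceil M^{D_2/2D}\rceil$ in (2.1) gives time at most $L^{z+o(1)}$, with
$$z=D-D_2/2.$$

The hardware can also be bounded by static exponents, since $K(A)\le M^qZ_q(A)$ for $0<q\le1$. If $\max_mZ_q(A_m)\le L^{(1-q)D_q+o(1)}$ with high probability, hardware
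$$L^{\,qD+(1-q)D_q+o(1)}$$
suffices for vanishing error. These assumptions are not used in Theorems 1–4.

## IX. Size of the Interface

This section proves Theorem 3.

### A. Lower bound

Lawler's discrete Makarov theorem [19] implies the following. Fix $\epsilon>0$. Uniformly over connected sets of radius $R$ containing the origin, the sites of harmonic measure greater than $R^{-1+\epsilon}$ have total harmonic measure $o(1)$ as $R\to\infty$.

Continue the growth beyond $M$ particles. Let $R\in[\sqrt M/8,M]$ be a power of two, and let $m$ be the first time the radius reaches $R$. Take $\epsilon<1/3$ and put $n=\lceil R^{1-2\epsilon}\rceil$.

Each of the next $n$ particles has its parent outside $A_m$ with conditional probability at most $nR^{-1+\epsilon}+o(1)=o(1)$. By (F4), at least $n/2$ of them have parents in $A_m$, except with probability $e^{-n/4}$. With probability tending to one, this holds for all the values of $R$.

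Now choose $R$ with $2R\le L<4R$. The radius grows by at most one per step, so $m+n\le M$. Thus $N\ge n/2\ge L^{1-3\epsilon}$, and $\epsilon$ is arbitrary.

### B. Upper bound

Every bond counted by $N(m)$ is live when particle $m$ arrives. Lemma 5(a) therefore gives $N\le C(K+\log M)$. It remains to bound $K$.

We first bound the radius, following Ref. [18]. Put $k=\lceil M^{0.7}\rceil$. If $L\ge k$, the bonds $e_1,\dots,e_k$ of some path from the origin are used at times $j_1<\dots<j_k$. For a fixed path and fixed times, the variable
$$\prod_i \frac{1\{(Y_{j_i},X_{j_i})=e_i\}}{q_{j_i}}$$
has mean at most one. By (8.1) and the arithmetic–geometric mean inequality, $\prod_iq_{j_i}\le(C\log M/k)^{k/2}$. Therefore
$$P(L\ge k)\le4^k\binom Mk\Big(\frac{C\log M}k\Big)^{k/2}\le2^{-k}.$$
The next lemma completes the proof of Theorem 3.

**Lemma 6.** If $A$ is connected and $0\in A\subset B(0,\rho)$, where $\rho=2M^{0.7}$, then $K(A)\le M^{1-c}$.

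*Proof.* Put $\ell=M^{0.05}$ and $\delta=M^{-0.8}$. If $A$ has diameter less than $\ell$, then $K(A)\le C\ell^2$. Assume otherwise.

*Brownian motion.* Let $\hat A$ be the union of the segments joining neighboring sites of $A$. Let $f$ map $\{|\zeta|>1\}$ conformally onto the unbounded component of its complement, with $f(\infty)=\infty$ and $0<f'(\infty)=\kappa\le\rho$.

The function $b(w)=\ln(f'(1/w)/\kappa)$ on the unit disc satisfies $b(0)=0$ and $(1-|w|^2)|b'(w)|\le6$. For such functions, Makarov's inequality [20] states that
$$\frac1{2\pi}\int_0^{2\pi}|b(te^{i\theta})|^{2k}\,d\theta\le k!\Big(36\ln\frac1{1-t^2}\Big)^k\qquad(k\ge0).$$
At $t=1/(1+\delta)$, the mean of $\exp(|b|^2/(72\ln M))$ is thus at most $2$. Outside a fraction $2M^{-1/7200}$ of the angles, we have $|b|\le0.1\ln M$, and hence $\delta|f'((1+\delta)e^{i\theta})|\le2$.

By Koebe's theorems, the corresponding points $f((1+\delta)e^{i\theta})$ lie within distance $C$ of $\hat A$. They move by at most $C$ when $\theta$ changes by at most $\delta$. They can therefore be covered by $O(1/\delta)$ unit discs. Let $\Gamma$ be the set of centers.

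Before hitting $\hat A$, Brownian motion from infinity reaches $f((1+\delta)e^{i\theta})$ with $\theta$ uniform. By (F3), it hits $\hat A$ within $2\ell$ of $\Gamma$, except with probability $CM^{-c}$. Harnack's inequality gives the same bound from any starting point of modulus at least $2\rho$.

*Random walk.* We transfer this estimate by a coupling of the kind used in Ref. [21]. Divide the walk into trials. Each starts when the walk reaches the ring $2\rho\le|x|<2\rho+1$, and ends when it hits $A$ or leaves $B(0,4\rho)$. A trial hits $A$ with probability at least $c/\log M$, because $0\in A$. The expected number of trials is thus $O(\log M)$. A trial lasts longer than $M^2$ steps with probability at most $1/M$.

The Komlós–Major–Tusnády coupling (Ref. [7], Chap. 7) keeps the walk within $\Delta=C\log M$ of a Brownian motion with the same starting point for $M^2$ steps, except with probability $1/M$. Apply (F3) to each process separately, at its first approach within $2\Delta$ of $\hat A$. Except with probability $C(\Delta/\ell)^{1/2}$, each then stays within $\ell$ of that approach point until it is absorbed.

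If the walk is absorbed during the trial, both processes have made this approach by the earlier of the two absorption times. Their hitting points are then within $5\ell$ of each other. A trial therefore ends on $A$ farther than $7\ell$ from $\Gamma$ with probability at most $CM^{-c}$.

There are $O(\ell^2/\delta)=O(M^{0.9})$ bonds within $7\ell$ of $\Gamma$. The others have total probability $O(M^{-c}\log M)$. Hence $K(A)\le CM^{0.9}+CM^{1-c}\log M$, which proves the lemma after decreasing $c$. ∎

The argument permits $c=10^{-4}$. We have not optimized this constant.

## X. Conclusions

Up to polylogarithmic factors, the memory needed to sample a square-lattice DLA history is the mass of its growing interface. The lower bound holds for every sampler with write-once output, whatever its method, running time, or order of writing. The interface mass is thus an intrinsic measure of history dependence of the kind sought in Ref. [2], counted in bits.

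The results also show how far the hardware of that work can be reduced on the lattice. Its running time is attainable with hardware sublinear in $M$. No method, however slow, can go below $N$ by more than a logarithmic factor, and $N\ge L^{1-o(1)}$ with high probability.

Several questions remain open. The fast algorithm uses hardware of order $K$, and we have not shown that $K$ and $N$ have the same exponent. We have not determined that exponent for either quantity. The proofs do not cover off-lattice DLA, or samplers that output only the final shape without arrival order and parents. Finally, our results leave open the optimal dynamic exponent with polynomial hardware, including the conjecture $z=1$ of Ref. [3].

## References

[1] T. A. Witten and L. M. Sander, Phys. Rev. Lett. **47**, 1400 (1981).

[2] K. Moriarty, J. Machta, and R. Greenlaw, Phys. Rev. E **55**, 6211 (1997); arXiv:comp-gas/9609001.

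[3] D. Tillberg and J. Machta, Phys. Rev. E **69**, 051403 (2004); arXiv:cond-mat/0309519.

[4] J. Machta and R. Greenlaw, J. Stat. Phys. **82**, 1299 (1996).

[5] J. Machta, "Natural complexity, computational complexity and depth," arXiv:1111.2845.

[6] P. Meakin and T. A. Witten, Phys. Rev. A **28**, 2985 (1983).

[7] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction* (Cambridge University Press, 2010).

[8] H. Kesten, J. Phys. A **20**, L29 (1987); Stochastic Process. Appl. **25**, 165 (1987).

[9] M. B. Hastings and L. S. Levitov, Physica D **116**, 244 (1998).

[10] A. D. Wyner, IEEE Trans. Inf. Theory **21**, 163 (1975); J. P. Crutchfield and K. Young, Phys. Rev. Lett. **63**, 105 (1989).

[11] A. Ambainis, L. J. Schulman, A. Ta-Shma, U. Vazirani, and A. Wigderson, SIAM J. Comput. **32**, 1570 (2003); E. Chattopadhyay, J. Goodman, and D. Zuckerman, "The space complexity of sampling," ITCS 2022.

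[12] D. Eberz-Wagner, Ph.D. thesis, University of Washington (1999).

[13] A. Dembo and M. Junge, "Diffusion-limited aggregation: Boundary, vacancies and shape exclusion," arXiv:2610.37625.

[14] M. Bebendorf and W. Hackbusch, Numer. Math. **95**, 1 (2003).

[15] L. Greengard and V. Rokhlin, J. Comput. Phys. **73**, 325 (1987); I. Babuška and R. Lipton, Multiscale Model. Simul. **9**, 373 (2011).

[16] W. J. Savitch, J. Comput. Syst. Sci. **4**, 177 (1970).

[17] T. C. Halsey, Phys. Rev. Lett. **59**, 2067 (1987).

[18] I. Losev and S. Smirnov, "How long are the arms in DBM?," arXiv:2307.14931.

[19] G. F. Lawler, Combin. Probab. Comput. **2**, 181 (1993).

[20] N. G. Makarov, Proc. London Math. Soc. **51**, 369 (1985); Ch. Pommerenke, *Boundary Behaviour of Conformal Maps* (Springer, 1992), Chap. 8.

[21] M. J. Kozdron and G. F. Lawler, Electron. J. Probab. **10**, 1442 (2005).
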